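# A phase rule for mixed strategies in fully nonlinear mean field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fully nonlinear mean field game with a nondifferentiable Hamiltonian, players at the same state may have to randomize among several optimal controls. In dimension $d$, Carathéodory's theorem bounds the number needed by $d(d+1)/2+1$. We ask how many are needed when the running cost is smooth in the state and generic in the sense of Baire. We consider the stationary Dirichlet problem on a convex domain, with a compact control set and uniformly elliptic Cordes coefficients. If the diffusion matrices do not depend on the state and the coupling takes values in $H^s$, then the worst-case number is exactly
$$
\tfrac{d(d+1)}2+1\quad(0\le s<1),\qquad \Big\lfloor\tfrac{(d+1)(d+2)}6\Big\rfloor+1\quad(1\le s<2),\qquad 2\quad(s\ge2).
$$
Each value is attained, for a suitable strictly monotone coupling, on a nonempty open set of costs. When $s\ge 3d$, the bound of two extends to diffusion matrices that are smooth in the state. The upper bounds rest on a theorem showing that the overdetermined system satisfied by finitely many tied controls is formally solvable at almost every point of the tie.

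**Keywords.** Mean field games, fully nonlinear, partial differential inclusions, mixed strategies, generic properties, Lusin-type theorems.

**Mathematics Subject Classification.** 35Q89, 49N80, 35J60, 35N05.

## 1. Introduction

### 1.1. Mixed strategies in fully nonlinear mean field games

The theory of mean field games (MFG) goes back to Lasry & Lions [16] and Huang, Malhamé & Caines [14]. It describes an equilibrium of a large population by a Hamilton–Jacobi–Bellman (HJB) equation for the value function $u$ and a Kolmogorov–Fokker–Planck (KFP) equation for the density $m$. If the players control their diffusion, the Hamiltonian has the form
$$
H(x,M)=\max_{\alpha\in\mathcal A}\{-a(x,\alpha):M-f(x,\alpha)\},\tag{1.1}
$$
where $M$ stands for the Hessian of $u$. It may fail to be differentiable wherever several controls are optimal.

Following work of Osborne & Smears [17] on the quasilinear case, Sales & Smears [19] treated such games through the partial differential inclusion (PDI)
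$$
H(x,D^2u)=F[m],\qquad -D^2:(\bar a\,m)=G,\qquad -\bar a\in\partial_MH(x,D^2u)\qquad\text{in }\Omega,\tag{1.2}
$$
with homogeneous Dirichlet conditions. On bounded convex domains and under the Cordes condition, they proved existence for completely continuous couplings $F$ and uniqueness for strictly monotone ones.

The matrix $\bar a(x)$ is an average of the diffusion matrices of the controls that are optimal at $x$, so it represents a mixed strategy. By Carathéodory's theorem, it is enough to mix $s_d+1$ controls, where $s_d=d(d+1)/2$. The same count is used to build the relaxed control sets in [19, Section 7 and Appendix B]. This leads to the question studied here: *how many controls do the players really have to mix?*

### 1.2. The number of optimal controls and main results

A heuristic count, similar to the one behind Gibbs' phase rule, suggests a small answer. Each control $\alpha$ that is optimal in a region imposes there the equation
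$$
-a(x,\alpha):D^2u-f(x,\alpha)=F[m].
$$
Only two unknown functions, $u$ and $F[m]$, are available to satisfy these equations. For generic $f$ one therefore expects at most two controls to coexist, whatever the dimension.

This count overlooks the fact that ties can occur on nowhere dense sets of positive measure, where overdetermined systems may well be solvable. We show that its validity depends on the smoothing order of $F$. Put
$$
c_d=\Big\lfloor\frac{(d+1)(d+2)}6\Big\rfloor .
$$
For diffusion matrices independent of $x$, and couplings with values in $H^s$, Corollary 3.5 gives the exact worst-case number of controls needed for generic smooth costs.

| Order of the coupling | Controls needed | $d=2$ | $d=3$ | $d=10$ |
|---|---|---|---|---|
| $0\le s<1$ | $s_d+1$ | 4 | 7 | 56 |
| $1\le s<2$ | $c_d+1$ | 3 | 4 | 23 |
| $s\ge2$ | $2$ | 2 | 2 | 2 |

In the last two rows the upper bound applies to the whole set of optimal controls. The exceptional set of costs depends on neither $F$ nor $G$, and no monotonicity is assumed (Theorem 3.3). The lower bounds hold for a fixed strictly monotone coupling and an open set of costs, with a unique equilibrium and a unique equilibrium strategy (Theorem 3.4). For diffusion matrices that depend smoothly on $x$, we obtain the bound of two when $s\ge3d$. We do not claim that $3d$ is optimal.

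To our knowledge, no bound better than Carathéodory's was known for (1.2) with general control sets. Lacker [15] removes randomization from MFG with controlled volatility under a Filippov convexity condition, which excludes nontrivial finite control sets. For a class of deterministic MFG, Bressan & Nguyen [6] show that the best reply is generically single-valued for almost every player. In the present setting, by contrast, mixing can be stable under smooth perturbation. Our bounds also resemble those for constrained Markov decision processes, where the number of randomizations is at most the number of constraints [18].

### 1.3. Approach to the analysis and related work

If three controls tie, then $u$ solves two second-order equations on the set of ties. To see that these are incompatible, one would like to differentiate them at least twice. This requires four derivatives of $u$, which the regularity theory does not supply. Planar Bellman equations with two constant-coefficient operators have $C^{2,1}$ solutions [8], but Fernández-Real [10] has shown that three operators already allow a non-Lipschitz Hessian. Third-order expansions at almost every point are available for translation-invariant equations [4].

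Our first ingredient is Theorem 3.1. At a density point of the set of ties, blow-ups of $u$ solve all the tied linear equations at once. We use this to improve polynomial approximations of $u$ from one scale to the next, in the manner of Caffarelli [7] and with the pointwise expansions of Calderón & Zygmund [9]. The tied equations are not known in advance to be compatible, so we include their residuals in the quantity being improved. Compatibility then follows from the decay of this quantity. Genericity comes from a count of jets, of a kind familiar from [12], and from a Baire argument that reduces compact control sets to finite ones.

The second ingredient is a construction that solves an overdetermined system on a Cantor set of positive measure. Its idea comes from Alberti's Lusin theorem for gradients [1] and Balogh's Hölder refinement [5]; see [2, 3] for recent developments. For our systems, the attainable regularity is governed by the lowest degree of a polynomial relation among the differences of the diffusion matrices. The number $c_d$ then comes from a theorem of Hochster & Laksov [13]. We use convex duality to turn the construction into a single monotone coupling that sustains the ties for all nearby costs.

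Section 2 fixes the setting and Section 3 states the results. Sections 4 and 5 prove the upper bounds, and Section 6 proves the lower bounds.

## 2. Notation and formulation of the problem

Throughout, $\Omega\subset\mathbb R^d$ is nonempty, bounded, open and convex, and $V=H^2(\Omega)\cap H^1_0(\Omega)$. We write $(\cdot,\cdot)_\Omega$ for the inner product of $L^2(\Omega)$, $|M|$ for the Frobenius norm of a matrix, and $|Z|$ for the Lebesgue measure of a set. The space of polynomials of degree at most $k$ is $\mathbb P_k$. For noninteger $t>0$, $C^t$ is the usual Hölder space.

### 2.1. The Hamiltonian and its optimal controls

Given $0<\underline\nu\le\overline\nu$ and $\varepsilon\in(0,1]$, let $\mathcal C$ be the convex set of symmetric matrices $b$ such that
$$
\underline\nu I_d\le b\le\overline\nu I_d,\qquad \sqrt{d-1+\varepsilon}\,|b|\le \operatorname{Tr}b .
$$
The second inequality is the Cordes condition. The following hypothesis is in force everywhere.

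**Assumption 2.1.** The set $\mathcal A$ is a compact metric space, and the functions $a:\overline\Omega\times\mathcal A\to\mathcal C$ and $f:\overline\Omega\times\mathcal A\to\mathbb R$ are continuous.

We abbreviate $a_\alpha=a(\cdot,\alpha)$ and $f_\alpha=f(\cdot,\alpha)$. Let $\Lambda(x,M)$ be the set of maximizers in (1.1), and put
$$
L_\alpha[v]=-a_\alpha:D^2v-f_\alpha,\qquad H[v]=\max_{\alpha\in\mathcal A}L_\alpha[v],\qquad \Lambda[v](x)=\Lambda(x,D^2v(x)).
$$
We write $H_f$ and $\Lambda_f$ when the cost is allowed to vary. For an integer $\ell\ge1$, or $\ell=\infty$, the space of costs is
$$
X^\ell=C\big(\mathcal A;C^\ell(\overline\Omega)\big).
$$
It is a Banach or Fréchet space, and hence a Baire space.

### 2.2. Solutions and strategies

Let $F:L^2(\Omega)\to L^2(\Omega)$, and let $G\in V^*$ be nonnegative. As in [19], a *solution* of (1.2) is a pair $(u,m)\in V\times L^2(\Omega)$ such that $H[u]=F[m]$ a.e. and
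$$
(m,-\bar a:D^2v)_\Omega=\langle G,v\rangle\qquad\forall v\in V,\tag{2.1}
$$
for some measurable $\bar a$ with $\bar a(x)\in\operatorname{conv}\{a(x,\alpha):\alpha\in\Lambda[u](x)\}$ a.e. This convex hull equals $-\partial_MH(x,D^2u(x))$, see [19, Section 2].

A *strategy* of the solution is a measurable family of probability measures $\theta_x$, concentrated on $\Lambda[u](x)$ for a.e. $x$, such that (2.1) holds with $\bar a(x)=\int a(x,\alpha)\,\theta_x(\mathrm d\alpha)$. It *mixes at most $N$ controls* if the support of $\theta_x$ has at most $N$ points for a.e. $x$. By Carathéodory's theorem and measurable selection, every solution has a strategy that mixes at most $s_d+1$ controls.

The coupling is *completely continuous* if $m_j\rightharpoonup m$ implies $F[m_j]\to F[m]$ in $L^2(\Omega)$. It is *strictly monotone* if $(F[m]-F[m'],m-m')_\Omega>0$ whenever $m\ne m'$. We need the following results of Sales & Smears [19, Sections 3 and 5].

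**Proposition 2.2.**

1. *Let $\bar a:\Omega\to\mathcal C$ be measurable. Then $v\mapsto-\bar a:D^2v$ is an isomorphism from $V$ onto $L^2(\Omega)$, and its inverse preserves nonnegativity. Equation (2.1) has a unique solution $m\in L^2(\Omega)$. It is nonnegative and satisfies $\|m\|_{L^2(\Omega)}\le C\|G\|_{V^*}$, with $C$ independent of $\bar a$.*
2. *Problem (1.2) has at least one solution if $F$ is completely continuous, and at most one if $F$ is strictly monotone.*

### 2.3. Compatibility and syzygies

Let $I\subset\mathcal A$ be finite, with $a_i$ and $f_i$ of class $C^k$ for $i\in I$. We call $I$ *compatible to order $k$ at $x$* if there is a $p\in\mathbb P_{k+2}$ such that
$$
D^\beta\big(L_i[p]-L_j[p]\big)(x)=0\qquad\forall\, i,j\in I,\quad |\beta|\le k.\tag{2.2}
$$
This property involves only $a$ and $f$, and it passes to subsets of $I$.

For constant matrices $a_1,\dots,a_N$, put $B_j=a_j-a_1$ and $b_j(\xi)=\xi^TB_j\xi$. A *syzygy of degree $l$* is a nonzero tuple $(q_2,\dots,q_N)$ of homogeneous polynomials of degree $l$ with $\sum_jq_jb_j=0$. Whether one exists does not depend on the ordering of the matrices.

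## 3. Main results

### 3.1. Compatibility of tied controls

The first result concerns the HJB equation alone. When $\mathcal A$ is finite, one takes $\mathcal N=\mathcal A$ and $R=\infty$.

**Theorem 3.1 (Compatibility almost everywhere).** *Let $k\ge1$ be an integer. Let $\mathcal N\subset\mathcal A$ be finite and let $R\in(0,\infty]$ be such that $\Lambda(x,M)\subset\mathcal N$ whenever $|M|<R$. Suppose that $a_i\in C^{k+1}(\Omega)$ and $f_i\in C^k(\Omega)$ for $i\in\mathcal N$. Let $U\subset\Omega$ be open, and let $u\in H^2_{\rm loc}(U)$ satisfy $H[u]\in H^k_{\rm loc}(U)$. Then, for a.e. $x\in U$ with $|D^2u(x)|<R$, the set $\Lambda[u](x)$ is compatible to order $k$ at $x$.*

We prove Theorem 3.1 in Section 4. For constant matrices it gives an explicit obstruction to triple ties.

**Corollary 3.2.** *Let $\mathcal A$ be finite, let $a$ be independent of $x$, and let $f\in X^2$. Let $(u,m)$ be a solution of (1.2) with $F[m]\in H^2_{\rm loc}(\Omega)$. Then, almost everywhere on the set where the controls $i,j,l$ are all optimal,*
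$$
(a_j-a_l):D^2f_i+(a_l-a_i):D^2f_j+(a_i-a_j):D^2f_l=0.\tag{3.1}
$$

*Proof.* At a.e. such point, Theorem 3.1 provides a $p$ satisfying (2.2) with $k=2$. The functions $L_i[p]$, $L_j[p]$ and $L_l[p]$ have the same Hessian at that point, so
$$
(a_j-a_l):D^2L_i[p]+(a_l-a_i):D^2L_j[p]+(a_i-a_j):D^2L_l[p]=0
$$
there. The terms containing $p$ cancel, because operators with constant coefficients commute. ∎

### 3.2. Upper bounds for generic costs

**Theorem 3.3 (Generic number of optimal controls).** *Suppose that one of the following holds:*

- *(i) $a$ is independent of $x$, $k=1$ and $N=c_d+1$;*
- *(ii) $a$ is independent of $x$, $k=2$ and $N=2$;*
- *(iii) $a_\alpha\in C^{3d+1}(\Omega)$ for every $\alpha\in\mathcal A$, $k=3d$ and $N=2$.*

*Let $k\le\ell\le\infty$. Then there is a dense $G_\delta$ set of costs $f\in X^\ell$ such that*
$$
u\in H^2_{\rm loc}(\Omega),\quad H_f[u]\in H^k_{\rm loc}(\Omega)\quad\Longrightarrow\quad \#\Lambda_f[u](x)\le N\ \text{ for a.e. }x\in\Omega.\tag{3.2}
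$$
*For these costs, every strategy of every solution of (1.2) mixes at most $N$ controls, for all $G$ and all couplings with values in $H^k_{\rm loc}(\Omega)$.*

*If $\mathcal A$ is finite and $f\in X^k$ is arbitrary, then (3.2) holds for the cost $f+\pi$ for Lebesgue almost every $\pi\in(\mathbb P_k)^{\mathcal A}$.*

The proof is in Section 5. In cases (ii) and (iii), the set $\partial_MH(x,D^2u(x))$ is almost everywhere a point or a segment. The inclusion in (1.2) then leaves only one scalar weight to be determined at each state.

**Example 3.1.** The inverse Dirichlet Laplacian $F=(-\Delta)^{-1}$ is completely continuous and strictly monotone, and it takes values in $H^2(\Omega)$. It is covered by case (ii). Integral operators with kernels in $C^\infty(\overline\Omega\times\overline\Omega)$ are covered by case (iii) as well.

### 3.3. Stable mixing of many controls

**Theorem 3.4 (Stable mixing).** *Let $\Omega$ be the unit ball, let $\langle G,v\rangle=\int_\Omega v\,\mathrm dx$, and let $\mathcal A=\{1,\dots,N\}$ with $N\ge2$. Let $k\ge1$ be an integer, and let $a_1,\dots,a_N\in\mathcal C$ be constant matrices with no syzygy of degree less than $k$. Let $0\le s<k$.*

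*Then there exist a strictly monotone, completely continuous coupling $F$ with values in $H^s(\Omega)$, a compact set $E\subset\Omega$ with $|E|>0$, and a cost $f^0\in X^\infty$ with the following property. For every $f$ in a neighbourhood of $f^0$ in $X^k$, problem (1.2) has a unique solution, and this solution has a unique strategy up to null sets. At a.e. point of $E$, that strategy gives positive probability to all $N$ controls.*

The proof is in Section 6. The coupling constructed there takes values in $C^t(\overline\Omega)$ for some $t>s$.

### 3.4. The phase rule

For $s\ge0$, consider all data $(\Omega,\mathcal A,a,F,G)$ as in Section 2, with any ellipticity and Cordes constants, such that $a$ is independent of $x$ and $F$ is completely continuous with values in $H^s(\Omega)$. Let $N(d,s)$ be the least $N$ such that, for all these data, the set
$$
\{f\in X^\infty:\ \text{every solution of (1.2) has a strategy that mixes at most $N$ controls}\}
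$$
is residual in $X^\infty$.

**Corollary 3.5 (Phase rule).** *For every $d\ge1$,*
$$
N(d,s)=\begin{cases}s_d+1,&0\le s<1,\\ c_d+1,&1\le s<2,\\ 2,&s\ge2.\end{cases}
$$
*The values are unchanged if one allows only finite control sets and strictly monotone couplings, or if "residual" is replaced by "dense".*

*Proof.* The upper bounds are given by Carathéodory's theorem and by cases (i) and (ii) of Theorem 3.3.

For the lower bounds we apply Theorem 3.4 with $a_1=I_d$ and $a_j=I_d+B_j$. Multiplying all the $B_j$ by a small positive number does not affect syzygies, and it places the $a_j$ in $\mathcal C$ with $\underline\nu=\varepsilon=1/2$ and $\overline\nu=2$.

If $s<1$, take $k=1$ and let the $B_j$ be a basis of the symmetric matrices. If $s\ge2$, take $N=2$, any $B_2\neq0$ and any integer $k>s$. A single nonzero form has no syzygy.

If $1\le s<2$, take $k=2$. The theorem of Hochster & Laksov [13] states that, for a nonempty Zariski open set of $n$-tuples of quadratic forms $b_j$ in $d$ variables, the cubic forms $\xi_lb_j$ span a space of dimension $\min\{nd,\binom{d+2}3\}$. Such a set contains real tuples. For $n=c_d$ we have $nd\le\binom{d+2}3$, so these cubic forms are linearly independent. Hence there is no syzygy of degree one, and therefore none of degree zero.

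In each case Theorem 3.4 gives a nonempty open subset of $X^\infty$ on which the stated number of controls is needed. ∎

## 4. Compatibility of tied controls

We begin with a standard interior estimate. It is the only use of the Cordes condition in the proofs of Theorems 3.1 and 3.3.

**Lemma 4.1.** *Let $B_r\subset\Omega$ be a ball of radius $r$, and let $B_{\tau r}$ be the concentric ball of radius $\tau r$, where $0<\tau<1$. For $v_1,v_2\in H^2(B_r)$,*
$$
\|D^2(v_1-v_2)\|_{L^2(B_{\tau r})}\le C\Big(\|H[v_1]-H[v_2]\|_{L^2(B_r)}+r^{-2}\|v_1-v_2\|_{L^2(B_r)}\Big),
$$
*where $C$ depends only on $d$, $\tau$, $\underline\nu$ and $\varepsilon$.*

*Proof.* Put $w=v_1-v_2$ and $g=H[v_1]-H[v_2]$. If $\alpha_1$ and $\alpha_2$ are optimal at $x$ for $v_1$ and $v_2$ respectively, then
$$
-a_{\alpha_2}:D^2w\le g\le-a_{\alpha_1}:D^2w\quad\text{at }x.
$$
Hence $g(x)=-b:D^2w(x)$ for some $b\in\mathcal C$. The number $\gamma=\operatorname{Tr}b/|b|^2$ satisfies $\gamma\le1/\underline\nu$ and $|\gamma b-I_d|^2\le1-\varepsilon$. Therefore
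$$
|\Delta w|\le\sqrt{1-\varepsilon}\,|D^2w|+|g|/\underline\nu\quad\text{a.e.}
$$
By scaling this inequality we may take $r=1$. Let $\zeta\in C_c^\infty(B_1;[0,1])$ equal one on $B_\tau$. In the norm of $L^2(B_1)$ we have $\|D^2(\zeta^2w)\|=\|\Delta(\zeta^2w)\|$, and so
$$
(1-\sqrt{1-\varepsilon})\,\|\zeta^2D^2w\|\le C\big(\|g\|+\|\zeta\nabla w\|+\|w\|\big).
$$
Integration by parts gives $\|\zeta\nabla w\|^2\le C\|w\|\big(\|\zeta^2D^2w\|+\|\zeta\nabla w\|\big)$. The gradient term can thus be absorbed by Young's inequality. ∎

We also use the Calderón–Zygmund differentiability theorem [9], see [20, Theorem 3.4.2]. It states that, if $v\in H^k_{\rm loc}$, then at a.e. point $x$,
$$
\Big(\frac1{|B_r|}\int_{B_r(x)}|v-T^k_xv|^2\Big)^{1/2}=o(r^k)\quad\text{as }r\to0,\tag{4.1}
$$
where $T_x^kv\in\mathbb P_k$ is the Taylor polynomial formed from the weak derivatives of $v$ at $x$.

*Proof of Theorem 3.1.* Put $\varphi=H[u]$. Fix a nonempty set $I\subset\mathcal N$, and let
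$$
Z=\{x\in U:\ |D^2u(x)|<R,\ \Lambda[u](x)=I\}.
$$
Almost every point of $Z$ is a density point of $Z$ at which (4.1) holds for $u$ with order $2$ and for $\varphi$ with order $k$. Since there are finitely many sets $I$, it suffices to prove compatibility of $I$ at such a point. We take the point to be the origin, and write $\|v\|_r=(|B_r|^{-1}\int_{B_r}|v|^2)^{1/2}$.

*Step 1: the excess.* Let $p_0=T^2_0u$ and $M_0=D^2u(0)$. The controls in $\mathcal N\setminus I$ are strictly suboptimal at $(0,M_0)$, and $|M_0|<R$. Hence
$$
H(x,M)=\max_{i\in I}\{-a_i(x):M-f_i(x)\}\quad\text{for }(x,M)\text{ near }(0,M_0).\tag{4.2}
$$
For $i\in I$ define the residual $\rho_i[v]=\varphi-L_i[v]$, so that $\rho_i[u]=0$ on $Z$. For $p\in\mathbb P_{k+2}$, let $|p|$ be the sum of the absolute values of its coefficients, and put
$$
\Pi_i[p]=T_0^k\varphi-T^k_0L_i[p]\in\mathbb P_k .
$$
By (4.1) and Taylor's theorem,
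$$
\|\rho_i[p]-\Pi_i[p]\|_r\le o(r^k)+Cr^{k+1}|p|,\tag{4.3}
$$
where $C$ and the term $o(r^k)$ are independent of $p$. Define
$$
e(r,p)=r^{-2}\|u-p\|_r+\sum_{i\in I}\|\rho_i[p]\|_r+r^{k+1/2}|p|,\qquad e(r)=\min_{p\in\mathbb P_{k+2}}e(r,p).
$$
The last term of $e(r,p)$ serves to control the remainder in (4.3). Since $\Pi_i[p_0](0)=0$, it follows from (4.1) and (4.3) that
$$
e(r)\le e(r,p_0)\to0\quad\text{as }r\to0.\tag{4.4}
$$

We claim that there is a $\vartheta\in(0,1/4)$ such that, for every $\eta>0$,
$$
e(\vartheta r)\le\tfrac12\vartheta^ke(r)+\eta r^k\quad\text{for all sufficiently small }r.\tag{4.5}
$$

*Step 2: blow-up.* Suppose that (4.5) fails for some $\vartheta\in(0,1/4)$ and $\eta>0$ along a sequence $r_n\to0$. Put $e_n=e(r_n)$, and let $p_n$ be a corresponding minimizer. The definition of the excess gives $e(\vartheta r_n)\le\vartheta^{-2-d/2}e_n$. Thus $e_n\ge cr_n^k$ for some $c>0$. For $y\in B_1$ put
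$$
w_n(y)=\frac{(u-p_n)(r_ny)}{r_n^2e_n},\qquad \rho_{i,n}(y)=\frac{\rho_i[p_n](r_ny)}{e_n}.
$$
Then $\|w_n\|_1\le1$ and $\|\rho_{i,n}\|_1\le1$.

We have $r_n^{k+1}|p_n|\le r_n^{1/2}e_n$. By (4.3), the distance from $\rho_{i,n}$ to $\mathbb P_k$ in $L^2(B_1)$ therefore tends to zero. Along a subsequence,
$$
\rho_{i,n}\to\pi_i\quad\text{in }L^2(B_1),\qquad \pi_i\in\mathbb P_k,\qquad\|\pi_i\|_1\le1 .
$$

By (4.4), $r_n^{-2}\|p_n-p_0\|_{r_n}\to0$. Equivalence of norms on $\mathbb P_{k+2}$ gives $\sup_{B_{r_n}}|D^2p_n-M_0|\to0$. For large $n$, (4.2) then yields
$$
H[u]-H[p_n]=\min_{i\in I}\rho_i[p_n]\quad\text{in }B_{r_n}.
$$
Lemma 4.1 now shows that $w_n$ is bounded in $H^2(B_{1/2})$. Along a further subsequence, $w_n$ converges to some $w$, weakly in $H^2(B_{1/2})$ and strongly in $L^2(B_{1/2})$.

For each $i\in I$, the functions
$$
\rho_{i,n}(y)+a_i(r_ny):D^2w_n(y)=e_n^{-1}\rho_i[u](r_ny)
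$$
are bounded in $L^2(B_{1/2})$ and vanish on $r_n^{-1}Z$. Since $|B_{1/2}\setminus r_n^{-1}Z|\to0$, they tend to zero in $L^1(B_{1/2})$. Consequently
$$
a_i(0):D^2w=-\pi_i\quad\text{in }B_{1/2},\qquad\text{for every }i\in I.\tag{4.6}
$$

*Step 3: improvement.* Apply the interior estimates for constant-coefficient elliptic operators to any one of the equations (4.6). They show that $w$ is smooth and that $q=T_0^{k+2}w$ satisfies
$$
\|w-q\|_\vartheta\le C_1\vartheta^{k+3},
$$
where $C_1$ depends only on $d,k,\underline\nu,\overline\nu$. Since $\pi_i\in\mathbb P_k$, the polynomial $q$ also solves all the equations (4.6).

Consider the competitor $\tilde p_n(x)=p_n(x)+e_nr_n^2\,q(x/r_n)$. As $n\to\infty$,
$$
\begin{aligned}
e_n^{-1}(\vartheta r_n)^{-2}\|u-\tilde p_n\|_{\vartheta r_n}&=\vartheta^{-2}\|w_n-q\|_\vartheta\le C_1\vartheta^{k+1}+o(1),\\
e_n^{-1}\|\rho_i[\tilde p_n]\|_{\vartheta r_n}&=\|\rho_{i,n}+a_i(r_n\,\cdot):D^2q\|_\vartheta=o(1),\\
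e_n^{-1}(\vartheta r_n)^{k+1/2}|\tilde p_n|&\le\vartheta^{k+1/2}\big(1+r_n^{1/2}|q|\big)=\vartheta^{k+1/2}+o(1).
\end{aligned}
$$
Adding these bounds and using the failure of (4.5), we obtain $\frac12\le C_1\vartheta+\vartheta^{1/2}$. This is false for small $\vartheta$, and the claim follows.

*Step 4: conclusion.* By (4.5), the function $\psi(r)=r^{-k}e(r)$ satisfies $\psi(\vartheta r)\le\frac12\psi(r)+\eta\vartheta^{-k}$ for $r\le r_0(\eta)$. It is bounded on $[\vartheta r_0,r_0]$, so iteration gives $\limsup_{r\to0}\psi(r)\le2\eta\vartheta^{-k}$. As $\eta$ is arbitrary, $e(r)=o(r^k)$.

Let $p_r$ be a minimizer at radius $r$. Then (4.3) gives $\|\Pi_i[p_r]\|_r=o(r^k)$. Since $\Pi_i[p_r]\in\mathbb P_k$, all its coefficients tend to zero. The map $p\mapsto(\Pi_i[p])_{i\in I}$ is affine between finite-dimensional spaces, so its range is closed. Hence some $p\in\mathbb P_{k+2}$ satisfies $\Pi_i[p]=0$ for all $i\in I$. Subtracting two of these identities gives (2.2). ∎

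## 5. Upper bounds for generic costs

In this section $a$, $k$ and $N$ are as in Theorem 3.3.

### 5.1. Finite control sets

**Lemma 5.1.** *Let $\mathcal N\subset\mathcal A$ be finite and let $f\in X^k$. For almost every $\pi\in(\mathbb P_k)^{\mathcal N}$, the costs $(f_i+\pi_i)_{i\in\mathcal N}$ have the following property: at a.e. $x\in\Omega$, no subset of $\mathcal N$ with $N+1$ elements is compatible to order $k$.*

*Proof.* It suffices to treat one subset $I=\{i_0,\dots,i_N\}$. Put $A_j=a_{i_j}-a_{i_0}$, and consider the linear map
$$
\mathcal L_x:\mathbb P_{k+2}\to(\mathbb P_k)^N,\qquad \mathcal L_xp=\big(T^k_x(A_j:D^2p)\big)_{j=1}^N .
$$
We first check that $\mathcal L_x$ is never onto.

In case (i), the $Nd$ first derivatives at $x$ of the functions $A_j:D^2p$ depend only on $D^3p(x)$. This tensor has $d(d+1)(d+2)/6<Nd$ independent entries.

In case (ii), every $(g_1,g_2)$ in the range satisfies $A_2:D^2g_1=A_1:D^2g_2$. This is a nontrivial constraint unless $A_1=A_2=0$, and then $\mathcal L_x=0$.

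In case (iii),
$$
\frac{\dim\mathbb P_{k+2}}{\dim\mathbb P_k}=\Big(1+\frac d{k+1}\Big)\Big(1+\frac d{k+2}\Big)<\frac{16}9<N .
$$

For the perturbed costs, $I$ is compatible at $x$ exactly when
$$
\big(T_x^k(f_{i_0}-f_{i_j})+\pi_{i_0}-\pi_{i_j}\big)_{j=1}^N\in\operatorname{range}\mathcal L_x .
$$
For fixed $x$, this confines $\pi$ to a proper affine subspace. The set of pairs $(x,\pi)$ satisfying the condition is the projection of a closed subset of $\Omega\times(\mathbb P_k)^{\mathcal N}\times\mathbb P_{k+2}$, so it is $\sigma$-compact. By Fubini's theorem it is a null set, and the lemma follows. ∎

Lemma 5.1 and Theorem 3.1, with $\mathcal N=\mathcal A$ and $R=\infty$, prove the last assertion of Theorem 3.3.

### 5.2. Compact control sets

*Proof of Theorem 3.3.* Let $B\Subset\Omega$ be a ball with rational centre and radius, and let $n\ge1$ be an integer. Put
$$
\mathcal U(f)=\{u\in H^2(B):\ \|u\|_{H^2(B)}\le n,\ \|H_f[u]\|_{H^k(B)}\le n\}.
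$$
Let $Z_n(f,u)$ be the set of $x\in B$ at which $\Lambda_f[u](x)$ contains $N+1$ points with mutual distances at least $1/n$. It is measurable, being the preimage of a closed set under $x\mapsto(x,D^2u(x))$. Define
$$
\Phi_{B,n}(f)=\sup_{u\in\mathcal U(f)}|Z_n(f,u)|,\qquad \mathcal O_{B,n}=\{f\in X^\ell:\Phi_{B,n}(f)<1/n\},
$$
where the supremum of the empty set is zero.

*Step 1: $\mathcal O_{B,n}$ is open.* We show that $\Phi_{B,n}$ is upper semicontinuous. Let $f^j\to f$ in $X^\ell$ and let $u_j\in\mathcal U(f^j)$. Since $k\ge1$, Rellich's theorem gives a subsequence along which $u_j\to u$ and $H_{f^j}[u_j]\to\varphi$ in $L^2(B)$, where $\|u\|_{H^2(B)}\le n$ and $\|\varphi\|_{H^k(B)}\le n$.

The costs converge uniformly, so $H_f[u_j]\to\varphi$ in $L^2(B)$ as well. By Lemma 4.1, the Hessians $D^2u_j$ form a Cauchy sequence in $L^2_{\rm loc}(B)$. Along a further subsequence, $D^2u_j\to D^2u$ a.e. in $B$. In particular, $H_f[u]=\varphi$ and $u\in\mathcal U(f)$.

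At a point where the Hessians converge, limits of optimal controls are optimal. By compactness of $\mathcal A$, such a point belongs to $Z_n(f,u)$ whenever it belongs to infinitely many of the sets $Z_n(f^j,u_j)$. Fatou's lemma gives
$$
\limsup_{j\to\infty}|Z_n(f^j,u_j)|\le|Z_n(f,u)|\le\Phi_{B,n}(f)
$$
along the subsequence. This proves upper semicontinuity.

*Step 2: $\mathcal O_{B,n}$ is dense.* Let $f\in X^\ell$, $R=2n^2$ and $\delta>0$. Let $\mathcal N$ be a maximal subset of $\mathcal A$ whose points have mutual distances at least $\delta$. It is finite. Choose a continuous partition of unity $(\chi_i)_{i\in\mathcal N}$ on $\mathcal A$ such that $\chi_i$ vanishes outside the open ball of radius $\delta$ about $i$. Then $\chi_i(i)=1$.

Take $\pi$ as in Lemma 5.1, and define
$$
\tilde f(x,\alpha)=\sum_{i\in\mathcal N}\chi_i(\alpha)(f_i+\pi_i)(x)+R\max_{z\in\overline\Omega}\Big|a(z,\alpha)-\sum_{i\in\mathcal N}\chi_i(\alpha)a_i(z)\Big|+\operatorname{dist}(\alpha,\mathcal N).
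$$
By uniform continuity, $\tilde f$ is arbitrarily close to $f$ in $X^\ell$ when $\delta$ and then $\pi$ are small. Moreover $\tilde f_i=f_i+\pi_i$ for $i\in\mathcal N$. For $|M|\le R$,
$$
\begin{aligned}
-a(x,\alpha):M-\tilde f(x,\alpha)&\le\sum_{i\in\mathcal N}\chi_i(\alpha)\big(-a_i(x):M-\tilde f_i(x)\big)-\operatorname{dist}(\alpha,\mathcal N)\\
&\le H_{\tilde f}(x,M)-\operatorname{dist}(\alpha,\mathcal N).
\end{aligned}
$$
Thus $\Lambda_{\tilde f}(x,M)\subset\mathcal N$ for these $M$.

Let $u\in\mathcal U(\tilde f)$. By Theorem 3.1 and Lemma 5.1, $Z_n(\tilde f,u)$ is contained in $\{|D^2u|\ge R\}$ up to a null set. Chebyshev's inequality gives $\Phi_{B,n}(\tilde f)\le n^2/R^2<1/n$.

*Step 3: conclusion.* By Baire's theorem, the intersection of all the sets $\mathcal O_{B,n}$ is a dense $G_\delta$. Let $f$ belong to it, let $u$ be as in (3.2), and fix $B$. For all large $n$ the restriction of $u$ belongs to $\mathcal U(f)$, so $|Z_n(f,u)|<1/n$. The sets $Z_n(f,u)$ increase with $n$, and their union is $\{x\in B:\#\Lambda_f[u](x)>N\}$. This union is therefore null, which proves (3.2). The statement about strategies follows because $H_f[u]=F[m]$ for any solution. ∎

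## 6. Stable mixing of many controls

We now work under the hypotheses of Theorem 3.4. Fix exponents with
$$
\max\{s,k-1\}<t<t'<k ,
$$
and write $\mathsf Bv=(B_j:D^2v)_{j=2}^N$. Note that
$$
L_1[v]-L_j[v]=B_j:D^2v+f_j-f_1.\tag{6.1}
$$

### 6.1. Ties on a Cantor set

There is no syzygy of degree zero, so the matrices $a_i$ are distinct. Choose $\xi$ for which the numbers $\xi^Ta_i\xi$ are distinct, and relabel the controls so that $i=1$ gives the smallest. Then $b_2,\dots,b_N$ are all positive on a nonempty open cone. Choose a basis $e_1,\dots,e_d$ of $\mathbb R^d$ in this cone, and introduce the coordinates $y_l=e_l\cdot x$. We take the $e_l$ long enough that $\{|y|_\infty\le3\}\subset\Omega$.

Let $K_0=[0,1]$ and $\gamma_0=1$. For $n\ge1$, obtain $K_n$ by removing an open interval of length
$$
\gamma_n=\frac{2^{-n}}{n(n+1)}
$$
from the middle of each of the $2^{n-1}$ intervals of $K_{n-1}$. The set $K=\bigcap_nK_n$ is perfect and has measure $1/2$. Put
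$$
E=\{x:\ y\in K^d\}.
$$
The components of $\{x:y\in K_n^d\}$ are the *cells of generation $n$*. They have diameter at most $C2^{-n}$, and they are at least $\gamma_n$ apart in the norm $|y|_\infty$. Each of them meets $E$ in a set of positive measure.

Every point of $E$ is a limit of other points of $E$ along each coordinate direction. Taking difference quotients repeatedly, we find that
$$
g\in C^{k-1}(\Omega),\quad g|_E=0\quad\Longrightarrow\quad D^\beta g|_E=0\ \text{ for }|\beta|\le k-1.\tag{6.2}
$$

**Lemma 6.1.** *There is a bounded linear operator $\mathsf S:C^{t'}(\overline\Omega)^{N-1}\to C^{2+t}(\overline\Omega)$, with values in $V$, such that $\mathsf Sg$ depends only on $g|_E$ and*
$$
|\mathsf B\mathsf Sg-g|\le C\|g\|_{C^{t'}}\operatorname{dist}(\cdot,E)^t\quad\text{in }\Omega.\tag{6.3}
$$
*The same operator serves for all exponents with $k-1<t<t'<k$.*

*Proof.* Let $0\le l<k$. Every linear functional on tuples $(g_j)$ of homogeneous polynomials of degree $l$ has the form $\sum_jq_j(D)g_j$, with $q_j$ homogeneous of degree $l$. It vanishes on $\mathsf Bp$ for all homogeneous $p$ of degree $l+2$ exactly when $\sum_jq_jb_j=0$. There is no such syzygy, so $\mathsf B$ is onto in this degree. We can therefore fix a linear right inverse
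$$
\mathsf B^{-1}:(\mathbb P_{k-1})^{N-1}\to\mathbb P_{k+1}
$$
that raises the degree of homogeneity by two.

For each cell $Q$, choose a point $z_Q\in Q\cap E$ and put $P_Qg=T^{k-1}_{z_Q}g$. Let $Q'$ be the parent of $Q$, with $P_{Q'}g=0$ in generation zero. Apply $\mathsf B^{-1}$, in coordinates centred at $z_Q$, to obtain $p_Q\in\mathbb P_{k+1}$ with
$$
\mathsf Bp_Q=P_Qg-P_{Q'}g .
$$
If $Q$ has generation $n$, the coefficients of degree $l$ of the right-hand side about $z_Q$ are bounded by $C2^{-n(t'-l)}\|g\|_{C^{t'}}$.

Choose smooth cutoffs $\chi_Q$ that equal one near $Q$, are supported within $|y|_\infty$-distance $\gamma_n/3$ of $Q$, and satisfy $|D^j\chi_Q|\le C\gamma_n^{-j}$ for $j\le k+2$. Cutoffs of the same generation have disjoint supports. On the support of $\chi_Q$,
$$
|D^jp_Q|\le C2^{-n(t'+2-j)}\|g\|_{C^{t'}},\qquad0\le j\le k+2 .
$$
Let $v_n=\sum_Q\chi_Qp_Q$, summed over the cells of generation $n$. Leibniz's rule gives
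$$
\|v_n\|_{C^j}\le C(n+1)^{2j}\,2^{-n(t'+2-j)}\|g\|_{C^{t'}},\qquad0\le j\le k+2 .
$$
Interpolating between $j=k+1$ and $j=k+2$, we obtain
$$
\|v_n\|_{C^{2+t}}\le C(n+1)^{2k+4}\,2^{-n(t'-t)}\|g\|_{C^{t'}} .
$$
Hence $\mathsf Sg=\sum_{n\ge0}v_n$ converges in $C^{2+t}(\overline\Omega)$. It has compact support in $\Omega$, and by (6.2) it depends only on $g|_E$.

If $x\in E$ lies in the cell $Q$ of generation $n$, then $\mathsf B(v_0+\dots+v_n)(x)=P_Qg(x)$, which tends to $g(x)$ as $n\to\infty$. Thus the $C^t$ function $\mathsf B\mathsf Sg-g$ vanishes on $E$. Now (6.3) follows from (6.2) and Taylor's theorem at a nearest point of $E$. ∎

Next we arrange for the first control to be strictly preferred outside $E$, by a margin that dominates the error in (6.3).

**Lemma 6.2.** *There exist $u^0\in C^{2+t}(\overline\Omega)\cap V$, a cost $f^0\in X^\infty$ with $f^0_1=0$, and $c>0$ such that the functions*
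$$
\rho^0_j=B_j:D^2u^0+f^0_j,\qquad 2\le j\le N,
$$
*vanish on $E$ and satisfy $\rho_j^0\ge c\operatorname{dist}(\cdot,E)^t$ in $\Omega$.*

*Proof.* On each bounded component $(z_-,z_+)$ of $\mathbb R\setminus K$, put
$$
\delta(z)=\Big(\frac{(z-z_-)(z_+-z)}{z_+-z_-}\Big)^t .
$$
Elsewhere put $\delta(z)=\operatorname{dist}(z,K)^t$. Then $\delta(z)\ge2^{-t}\operatorname{dist}(z,K)^t$. The pieces on the bounded components are rescalings of one function that preserve its $C^t$ seminorm, and their derivatives up to order $k-1$ vanish at the endpoints. Hence $\delta\in C^t_{\rm loc}(\mathbb R)$.

Let $\psi''=\delta$, and let $\zeta\in C_c^\infty(\Omega)$ equal one near $\{|y|_\infty\le2\}$. Put $u^0=\zeta\sum_l\psi(y_l)$. On $\{|y|_\infty\le2\}$,
$$
B_j:D^2u^0=\sum_{l=1}^db_j(e_l)\,\delta(y_l).
$$
This vanishes on $E$. It is at least $c\operatorname{dist}(\cdot,E)^t$ there, since all $b_j(e_l)$ are positive.

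For $j\ge2$, take $f_j^0$ smooth and nonnegative, equal to zero near $E$ and to a sufficiently large constant on $\{|y|_\infty\ge2\}$. ∎

By the two lemmas, we can fix $\eta>0$ such that, whenever $\|g\|_{C^{t'}}\le\eta$,
$$
\text{each component of }\rho^0+\mathsf B\mathsf Sg-g\text{ is zero on }E\text{ and positive on }\Omega\setminus E.\tag{6.4}
$$
The set
$$
\mathcal K=\{g|_E:\ g\in C^{t'}(\overline\Omega)^{N-1},\ \|g\|_{C^{t'}}\le\eta\}
$$
is compact and convex in $C(E)^{N-1}$, and its linear span is dense. For $h\in\mathcal K$ the function $\mathsf Sh$ is well defined, and we put
$$
\varphi_h=-a_1:D^2(u^0+\mathsf Sh)\in C^t(\overline\Omega).
$$
The map $h\mapsto\varphi_h$ is affine. It is also continuous from $\mathcal K$ to $C^t(\overline\Omega)$. Indeed, suppose that $h_n\to h$ in $\mathcal K$, and fix $t''\in(t,t')$. Extensions of the $h_n$ with $C^{t'}$ norm at most $\eta$ are precompact in $C^{t''}$, and every limit point extends $h$. Lemma 6.1, with $t''$ in place of $t'$, gives $\mathsf Sh_n\to\mathsf Sh$ in $C^{2+t}(\overline\Omega)$.

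### 6.2. The densities of players using each control

Let $\mathcal M$ be the set of nonnegative $\sigma=(\sigma_1,\dots,\sigma_N)\in L^2(\Omega)^N$ such that $\sigma_j=0$ outside $E$ for $j\ge2$, and
$$
\sum_{i=1}^N(\sigma_i,-a_i:D^2v)_\Omega=\int_\Omega v\,\mathrm dx\qquad\forall v\in V.\tag{6.5}
$$
Write $m(\sigma)=\sum_i\sigma_i$.

Let $\theta$ be a measurable field of probability vectors with $\theta_1=1$ outside $E$, and let $m$ solve (2.1) with $\bar a=\sum_i\theta_ia_i$. Then $m\theta\in\mathcal M$. Every $\sigma\in\mathcal M$ arises in this way, by taking $\theta=\sigma/m(\sigma)$ where $m(\sigma)>0$. By Proposition 2.2, $\mathcal M$ is a nonempty bounded subset of $L^2(\Omega)^N$. It is clearly closed and convex.

**Lemma 6.3.**

1. *For every $\sigma\in\mathcal M$, we have $m(\sigma)>0$ a.e. in $\Omega$.*
2. *The map $\sigma\mapsto m(\sigma)$ is injective on $\mathcal M$.*
3. *If $h,h'\in\mathcal K$ are distinct, then $\sigma\mapsto(m(\sigma),\varphi_h-\varphi_{h'})_\Omega$ is not constant on $\mathcal M$.*

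*Proof.* Write $\sigma=m\theta$ as above, and let $v\in V$ solve $-\bar a:D^2v=\mathbf 1_{\{m=0\}}$. Then $v\ge0$ by Proposition 2.2, while (2.1) gives $\int_\Omega v\,\mathrm dx=0$. Hence $v=0$, so $\{m=0\}$ is null. This proves (1).

Now test (6.5) with $\mathsf Sh-\mathsf Sh'$, for two elements $\sigma,\sigma'\in\mathcal M$, and subtract. Since $\mathsf B\mathsf Sh=h$ on $E$, and likewise for $h'$, we obtain
$$
\big(m(\sigma)-m(\sigma'),\varphi_h-\varphi_{h'}\big)_\Omega=\sum_{j=2}^N\int_E(\sigma_j-\sigma'_j)(h_j-h'_j)\,\mathrm dx.\tag{6.6}
$$
Suppose that $m(\sigma)=m(\sigma')$. Taking $h'=0$ and using the density of the span of $\mathcal K$, we get $\sigma_j=\sigma_j'$ for $j\ge2$. Then $\sigma_1=\sigma'_1$ too, which proves (2).

If $h\ne h'$, some difference $h_j-h'_j$ has a fixed strict sign on $Q\cap E$ for some cell $Q$. Let $\sigma$ correspond to using control $j$ on $Q\cap E$ and control $1$ elsewhere. Let $\sigma'$ correspond to using control $1$ everywhere. By (1), the right-hand side of (6.6) is nonzero. This proves (3). ∎

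### 6.3. Construction of the coupling

The next lemma realizes every function $\varphi_h$ as the value of one monotone operator at a fully mixed density.

**Lemma 6.4.** *There exist a monotone, completely continuous operator $F_1:L^2(\Omega)\to L^2(\Omega)$ with values in $C^t(\overline\Omega)$, and a continuous map $h\mapsto\sigma(h)$ from $\mathcal K$ to $\mathcal M$, with the following property. For every $h\in\mathcal K$, all components of $\sigma(h)$ are positive a.e. on $E$, and $m_h=m(\sigma(h))$ satisfies $F_1[m_h]=\varphi_h$.*

*Proof.* Let $\sigma^0\in\mathcal M$ correspond to the weights $\theta_i=1/N$ on $E$. By Lemma 6.3(1), all its components are positive a.e. on $E$. Let $(\sigma^n)_{n\ge1}$ be dense in $\mathcal M$, and put
$$
z_n(h)=\big(m(\sigma^n)-m(\sigma^0),\varphi_h\big)_\Omega .
$$
These functions are affine, continuous and uniformly bounded on $\mathcal K$. By Lemma 6.3(3), they separate its points.

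The function $\Gamma(z)=\frac12\log(1+e^z)$ is strictly convex and satisfies $0<\Gamma'<\frac12$. Therefore
$$
\Psi(h)=(m(\sigma^0),\varphi_h)_\Omega+\sum_{n\ge1}2^{-n}\,\Gamma(z_n(h))
$$
is continuous and strictly convex on $\mathcal K$. For $m\in L^2(\Omega)$, let $\hat h[m]$ be the unique maximizer over $\mathcal K$ of
$$
h\mapsto(m,\varphi_h)_\Omega-\Psi(h),\tag{6.7}
$$
and define $F_1[m]=\varphi_{\hat h[m]}$.

Adding the optimality inequalities for $m$ and $m'$ gives $(F_1[m]-F_1[m'],m-m')_\Omega\ge0$. If $m_j\rightharpoonup m$, the corresponding functions (6.7) converge uniformly on $\mathcal K$, because $\{\varphi_h:h\in\mathcal K\}$ is compact in $L^2(\Omega)$. Uniqueness of the maximizer gives $\hat h[m_j]\to\hat h[m]$. Thus $F_1$ is monotone and completely continuous.

Finally, define
$$
\sigma(h)=\sigma^0+\sum_{n\ge1}2^{-n}\,\Gamma'(z_n(h))\,(\sigma^n-\sigma^0).
$$
This depends continuously on $h$. It is a countable convex combination of elements of $\mathcal M$ in which $\sigma^0$ has weight at least $1/2$. Hence $\sigma(h)\in\mathcal M$ and $\sigma(h)\ge\sigma^0/2$. The convexity of $\Gamma$ gives
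$$
\Psi(h')\ge\Psi(h)+(m_h,\varphi_{h'}-\varphi_h)_\Omega\qquad\forall h'\in\mathcal K .
$$
This says that $\hat h[m_h]=h$, and so $F_1[m_h]=\varphi_h$. ∎

### 6.4. Proof of the stability of mixing

*Proof of Theorem 3.4.* Let
$$
F_2[m](x)=\int_\Omega e^{-|x-z|^2}m(z)\,\mathrm dz,\qquad F=F_1+\lambda F_2,
$$
where $\lambda>0$ is chosen below. The linear operator $F_2$ is bounded from $L^2(\Omega)$ to $C^k(\overline\Omega)$, and hence compact on $L^2(\Omega)$. It is strictly monotone, because the Gaussian has a positive Fourier transform. Thus $F$ is strictly monotone and completely continuous, with values in $C^t(\overline\Omega)\subset H^s(\Omega)$.

Let $f=f^0+\tilde f$ with $\|\tilde f\|_{X^k}<\lambda$. For $h\in\mathcal K$, let $w_h\in V$ solve
$$
-a_1:D^2w_h=\tilde f_1+\lambda F_2[m_h].
$$
The densities $m_h$ are uniformly bounded in $L^2(\Omega)$. The Schauder estimates on the ball [11, Chapter 6] therefore give $\|w_h\|_{C^{2+t'}}\le C\lambda$, and they show that $w_h$ depends continuously on $h$ in this norm. Put
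$$
g^h=\big(\tilde f_1-\tilde f_j-B_j:D^2w_h\big)_{j=2}^N .
$$
Then $\|g^h\|_{C^{t'}}\le C_2\lambda$, with $C_2$ independent of $\lambda$, $h$ and $\tilde f$. We fix $\lambda$ so that $C_2\lambda\le\eta$.

The map $h\mapsto g^h|_E$ is now continuous from $\mathcal K$ to itself. By Schauder's fixed point theorem there is an $h\in\mathcal K$ with $h=g^h|_E$. Define
$$
u=u^0+\mathsf Sh+w_h\in V .
$$
By Lemma 6.4 and (6.1),
$$
L_1[u]=\varphi_h+\lambda F_2[m_h]=F[m_h],\qquad \big(L_1[u]-L_j[u]\big)_{j=2}^N=\rho^0+\mathsf B\mathsf Sg^h-g^h .
$$
It follows from (6.4) that $H[u]=F[m_h]$, that $\Lambda[u]=\mathcal A$ on $E$, and that $\Lambda[u]=\{1\}$ on $\Omega\setminus E$.

By (6.5), the pair $(u,m_h)$ is a solution of (1.2) with strategy $\sigma(h)/m_h$. This strategy gives positive probability to every control a.e. on $E$. The solution is unique by Proposition 2.2.

Finally, let $\theta$ be any strategy of $(u,m_h)$. Then $\theta_1=1$ a.e. outside $E$, so $m_h\theta$ is an element of $\mathcal M$ with total density $m_h$. Parts (1) and (2) of Lemma 6.3 give $\theta=\sigma(h)/m_h$ a.e. ∎

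## Conclusion

For stationary fully nonlinear MFG with Cordes coefficients and state-independent diffusion matrices, we have determined the worst-case number of controls that must be mixed for generic smooth costs. Carathéodory's bound is sharp when the coupling gains less than one derivative. The number falls to $c_d+1$ at one derivative and to two at two derivatives.

Several questions remain open. For state-dependent diffusion we obtain the bound of two from $3d$ derivatives, and we do not know the optimal order. For infinite control sets our costs are only continuous in the control, so genericity among costs that are smooth on a manifold of controls is a separate problem. The couplings in Theorem 3.4 are built for the purpose. It would be interesting to know whether three controls can coexist stably for Riesz potentials of order less than two, or for local couplings.

## References

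[1] G. Alberti, *A Lusin type theorem for gradients*, J. Funct. Anal. 100 (1991), 110–118.

[2] G. Alberti, A. Massaccesi and A. Merlo, *Tangency sets of non-involutive distributions and unrectifiability in Carnot–Carathéodory spaces*, arXiv:2503.01373.

[3] G. Alberti, A. Massaccesi and A. Merlo, *Frobenius theorem and fine structure of tangency sets to non-involutive distributions*, arXiv:2506.03715.

[4] S. N. Armstrong, L. Silvestre and C. K. Smart, *Partial regularity of solutions of fully nonlinear, uniformly elliptic equations*, Comm. Pure Appl. Math. 65 (2012), 1169–1184.

[5] Z. M. Balogh, *Size of characteristic sets and functions with prescribed gradient*, J. Reine Angew. Math. 564 (2003), 63–83.

[6] A. Bressan and K. T. Nguyen, *Generic properties of first-order mean field games*, Dyn. Games Appl. 13 (2023).

[7] L. A. Caffarelli, *Interior a priori estimates for solutions of fully non-linear equations*, Ann. of Math. 130 (1989), 189–213.

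[8] L. Caffarelli, D. De Silva and O. Savin, *Two-phase anisotropic free boundary problems and applications to the Bellman equation in 2D*, arXiv:1604.04499.

[9] A. P. Calderón and A. Zygmund, *Local properties of solutions of elliptic partial differential equations*, Studia Math. 20 (1961), 171–225.

[10] X. Fernández-Real, *Bellman equations with sub-Lipschitz Hessians*, arXiv:2607.11618.

[11] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

[12] M. Gromov, *Partial Differential Relations*, Springer, 1986.

[13] M. Hochster and D. Laksov, *The linear syzygies of generic forms*, Comm. Algebra 15 (1987), 227–239.

[14] M. Huang, R. P. Malhamé and P. E. Caines, *Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle*, Commun. Inf. Syst. 6 (2006), 221–251.

[15] D. Lacker, *Mean field games via controlled martingale problems: existence of Markovian equilibria*, Stochastic Process. Appl. 125 (2015), 2856–2894.

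[16] J.-M. Lasry and P.-L. Lions, *Mean field games*, Jpn. J. Math. 2 (2007), 229–260.

[17] Y. A. P. Osborne and I. Smears, *Analysis and numerical approximation of stationary second-order mean field game partial differential inclusions*, SIAM J. Numer. Anal. 62 (2024), 138–166.

[18] K. W. Ross, *Randomized and past-dependent policies for Markov decision processes with multiple constraints*, Oper. Res. 37 (1989), 474–477.

[19] T. Sales and I. Smears, *Fully nonlinear second-order mean field games with nondifferentiable Hamiltonians*, arXiv preprint, November 2025.

[20] W. P. Ziemer, *Weakly Differentiable Functions*, Springer, 1989.
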